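# Fast proximal algorithms without error accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouorou's fast doubly stabilized algorithm uses one oracle call and one quadratic subproblem per step. It satisfies $f(y^k)-f^*\le O(k^{-2})+\vartheta_k$, where $\vartheta_k$ accumulates the errors of the cutting-plane model. We give a damped variant whose error term is at most $4\vartheta_k$ and also obeys an a priori bound, of optimal order for nonsmooth, Hölder smooth and smooth functions. We then show that the best value found by the original algorithm converges at the rate $O(k^{-2/(n-1)})$ in $\mathbb R^n$. This exponent is attained for every even $n\ge4$ when the model includes a known lower bound. With or without such a bound, $\vartheta_k$ can tend to infinity.

## 1. Introduction

Consider the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ on a nonempty compact convex set $S$ of diameter at most $D>0$. Let $x^*$ be a minimizer, let $f^*=f(x^*)$, and let $M$ bound the norms of the subgradients at points of $S$. An oracle call at $y^i\in S$ returns $f(y^i)$ and $g^i\in\partial f(y^i)$. These define the cuts and the model
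$$
c_i(x)=f(y^i)+\langle g^i,x-y^i\rangle,\qquad \check f_k=\max\{f_{\inf},c_0,\dots,c_k\},
$$
where $f_{\inf}\le\inf_{\mathbb R^n}f$ is a constant. The plain model has $f_{\inf}=-\infty$. A finite value is allowed by [17, Remark 3] and is used in the experiments of that paper. We follow the numbering of its March 2020 version.

Building on [16], Ouorou [17] proposed the Fast Doubly Stabilized Algorithm (FDSA). From $x^0=y^0\in S$, it computes
$$
\begin{aligned}
y^{k+1}&=\arg\min_{x\in S}\Big\{\check f_k(x)+\frac{\mu_k}2\|x-x^k\|^2:\ \check f_k(x)\le l_k\Big\},\\
x^{k+1}&=y^{k+1}+\alpha_k(y^{k+1}-y^k)+\beta_k(y^{k+1}-x^k).
\end{aligned}\tag{1}
$$
The level is $l_k=\kappa\min_S\check f_k+(1-\kappa)f^k_{\rm best}$, with $0<\kappa<1$ and $f^k_{\rm best}=\min_{i\le k}f(y^i)$. The first momentum coefficient is $\alpha_k=(\lambda_k-1)/\lambda_{k+1}$, where Nesterov's sequence satisfies
$$
\lambda_0=1,\qquad \lambda_k^2-\lambda_k=\lambda_{k-1}^2,\qquad \lambda_k\ge(k+2)/2 .
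$$
The second is either $\beta_k=0$ or Güler's choice $\lambda_k/\lambda_{k+1}$ [6]. The center moves after every oracle call, so there are no null steps.

Let $t_k-1\ge0$ be the multiplier of the level constraint. The main result, [17, Theorem 2], states that if $\beta_k=0$, $\mu_0=\mu$ and $\mu_k/t_k$ is nonincreasing, then
$$
f(y^k)-f^*\le\frac{2\mu\|x^0-x^*\|^2}{t_0(k+1)^2}+\vartheta_k,\tag{2}
$$
where
$$
\vartheta_k=\lambda_{k-1}^{-2}\sum_{i=0}^{k-1}\lambda_i^2\varepsilon_i,\qquad \varepsilon_i=f(y^{i+1})-\check f_i(y^{i+1}).\tag{3}
$$
The algorithm does not control $\vartheta_k$, so (2) does not imply convergence.

Later accelerated proximal bundle methods rely on further assumptions. Those of [4, 10] treat smooth functions and have an inner loop. That of [22] has a single loop, but requires an unconstrained smooth problem with a known smoothness constant. For $\nu$-Hölder gradients, Liao and Zheng [11] obtain the unaccelerated complexity $O(\epsilon^{-2/(1+\nu)})$ and raise the question of universal acceleration. Lin and Zhang [12] achieve it under quadratic growth, using restarts. Without a growth condition, the optimal order $k^{-(1+3\nu)/2}$ is known for level methods that work in phases [7, 9] and for gradient methods [14, 18].

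We improve (2) in two ways. In Section 2 we make $\beta_k$ negative, impose the level constraint at an extrapolated point, and adapt $\mu_k$. The resulting algorithm keeps an estimate of the form (2), and its error term tends to zero at the optimal order. To our knowledge it is the first proximal bundle algorithm that attains this order for every $\nu$, at every test point, with no null steps, line search, restarts or growth condition.

In Section 3 we prove a rate with no error term for FDSA itself, together with a lower bound. We know of no earlier rate of either kind for this algorithm. Throughout, subproblems are solved exactly and stopping tests are omitted.

## 2. Damped doubly stabilized algorithm

The sets
$$
W_k=\{x\in S:\ \check f_k(x)\le f^k_{\rm best}\}
$$
decrease with $k$ and contain $x^*$. We replace the subproblem in (1) by
$$
y^{k+1}=\arg\min\Big\{\check f_k(x)+\frac{\mu_k}2\|x-x^k\|^2:\ x+\frac k2(x-y^k)\in W_k\Big\}.\tag{4}
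$$
Set $w^0=x^0$ and define $w^{k+1}\in W_k$ by
$$
2w^{k+1}=(k+2)y^{k+1}-ky^k.\tag{5}
$$
Then $y^{k+1}$ is a convex combination of $y^k$ and $w^{k+1}$, so it lies in $S$. The optimality condition of (4) is
$$
p^k:=\mu_k(x^k-y^{k+1})=p_f^k+p_W^k,
$$
with $p_f^k\in\partial\check f_k(y^{k+1})$ and $p_W^k$ normal to $W_k$ at $w^{k+1}$. The vector $p_f^k$ is given by the multipliers of the cuts in the objective. It defines the aggregate cut
$$
a_k(x)=\check f_k(y^{k+1})+\langle p_f^k,x-y^{k+1}\rangle\le\check f_k(x).
$$
For $k\ge1$ and $\eta>0$, let
$$
\begin{aligned}
\sigma_k&=(2f-c_k-a_{k-1})(y^{k-1})\ge0,\\
\rho_k(\eta)&=\min\Big\{k(2k+1)\varepsilon_{k-1},\ \frac{k^2}{\eta}\|g^k-p_f^{k-1}\|^2-(k-1)^2\sigma_k\Big\}.
\end{aligned}\tag{6}
$$
Both are available once the oracle has been called at $y^k$.

**Algorithm 1.**

0. Take $x^0=y^0\in S$ and $\mu>0$. Put $\eta_0=\mu$ and $k=0$.
1. Call the oracle at $y^k$ and form $\check f_k$ and $W_k$.
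2. If $k\ge1$, let $\eta_k$ be the least $\eta\ge\eta_{k-1}$ with $\rho_k(\eta)\le(\eta-\eta_{k-1})D^2$, and put
$$
x^k=y^k+\frac{k-1}{k+2}(y^k-y^{k-1})-\frac{2k\mu_{k-1}}{(k+2)\eta_k}(y^k-x^{k-1}).
$$
3. Put $\mu_k=\frac{k+2}{4k+2}\eta_k$ and solve (4).
4. Increase $k$ by one and return to Step 1.

Finding $\eta_k$ requires only a scalar quadratic equation. To state the result, we use the modulus of smoothness
$$
\omega(t)=\sup\{f(x+u)-2f(x)+f(x-u):\ x\in\mathbb R^n,\ \|u\|\le t\},
$$
which the algorithm does not need to know.

**Theorem 1.** *For every convex $f$ and every $k\ge1$, Algorithm 1 satisfies*
$$
f(y^k)-f^*\le\frac{\mu\|x^0-x^*\|^2}{k(k+1)}+\min\Big\{4\vartheta_k,\ 66\,k\,\omega\big(Dk^{-3/2}\big)\Big\},
$$
*where $\vartheta_k$ is computed by (3) along its iterates.*

**Proof.** We first bound the gap in terms of $\eta_k$, and then bound $\eta_k$ in two ways.

*The gap.* Substituting $y^{k+1}=x^k-p^k/\mu_k$ and Step 2 in (5) gives
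$$
\eta_k(w^k-w^{k+1})=(2k+1)p^k-kp^{k-1},\qquad k\ge0,\tag{7}
$$
with $p^{-1}=0$. The affine function $N_k(x)=\langle p_W^k,x-w^{k+1}\rangle$ is nonpositive on $W_k$ and vanishes at $w^{k+1}$. With $\eta_{-1}=0$, define for $k\ge1$
$$
\phi_k(x)=\sum_{i=1}^{k-1}i\,(a_i+N_i)(x)+\frac12\sum_{i=0}^k(\eta_i-\eta_{i-1})\|x-w^i\|^2 .
$$
This quadratic has Hessian $\eta_kI$, and $\nabla\phi_k(w^k)=-kp^{k-1}$. Indeed, the case $k=1$ is (7) at index $0$, and inductively
$$
\nabla\phi_{k+1}(w^{k+1})=-kp^{k-1}+\eta_k(w^{k+1}-w^k)+kp^k=-(k+1)p^k.
$$

Let $h_k=a_{k-1}$ if the first term attains the minimum defining $\rho_k(\eta_k)$, and $h_k=c_k$ otherwise. In both cases $h_k\le\check f_k\le f$. Put
$$
e_k=(f-h_k)(y^k)\ge0,\qquad d^k=\nabla h_k-p_f^{k-1},\qquad \Phi_k=\phi_k+k(h_k+N_{k-1}).
$$
Since $\nabla\Phi_k(w^k)=kd^k$, the minimum of $\Phi_k$ on $\mathbb R^n$ is
$$
\Phi_k^*=\phi_k(w^k)+kh_k(w^k)-\frac{k^2\|d^k\|^2}{2\eta_k}.
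$$
Consider the potential $V_k=k(k+1)f(y^k)-2\Phi_k^*+k^2e_k$. By (5), $2h_k(w^k)=(k+1)h_k(y^k)-(k-1)h_k(y^{k-1})$, so
$$
V_k=k(2k+1)e_k+\frac{k^2\|d^k\|^2}{\eta_k}+k(k-1)h_k(y^{k-1})-2\phi_k(w^k).\tag{8}
$$

The next inequality is what permits an arbitrary bundle. Since $a_k(y^{k+1})=\check f_k(y^{k+1})\ge h_k(y^{k+1})$, relation (5) yields
$$
2(a_k-h_k)(w^{k+1})\ge k(h_k-a_k)(y^k)=k\big[(f-a_k)(y^k)-e_k\big].
$$
Also $N_{k-1}(w^{k+1})\le0$, because $W_k\subset W_{k-1}$. Hence
$$
\begin{aligned}
2\phi_{k+1}(w^{k+1})&=2\phi_k(w^{k+1})+2ka_k(w^{k+1})\\
&\ge2\Phi_k^*+k^2\big[(f-a_k)(y^k)-e_k\big]\\
&=k(k+1)f(y^k)-V_k+k^2(f-a_k)(y^k).
\end{aligned}
$$
Insert this bound, at index $k-1$, in (8). Using $h_k\le f$, we get for $k\ge2$
$$
V_k-V_{k-1}\le k(2k+1)e_k+\frac{k^2\|d^k\|^2}{\eta_k}-(k-1)^2(2f-h_k-a_{k-1})(y^{k-1}).
$$
This also holds for $k=1$ with $V_0=0$, by (8) and $\phi_1\ge0$.

If $h_k=a_{k-1}$, then $d^k=0$ and $e_k=\varepsilon_{k-1}$. If $h_k=c_k$, then $e_k=0$ and $d^k=g^k-p_f^{k-1}$. In either case
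$$
V_k-V_{k-1}\le\rho_k(\eta_k)\le(\eta_k-\eta_{k-1})D^2,
$$
so $V_k\le(\eta_k-\mu)D^2$. Since $x^*\in W_i$ and $w^i\in S$ for all $i$,
$$
2\Phi_k^*\le2\Phi_k(x^*)\le k(k+1)f^*+\mu\|x^0-x^*\|^2+(\eta_k-\mu)D^2 .
$$
Together these give
$$
k(k+1)\big(f(y^k)-f^*\big)\le\mu\|x^0-x^*\|^2+2(\eta_k-\mu)D^2.\tag{9}
$$

*First bound on $\eta_k$.* By (6) and the minimality of $\eta_i$, we have $(\eta_i-\eta_{i-1})D^2\le i(2i+1)\varepsilon_{i-1}$. Moreover, for $1\le i\le k$,
$$
\frac{i(i+1)}{k(k+1)}=\prod_{j=i}^{k-1}\frac j{j+2}\le\prod_{j=i}^{k-1}\Big(1-\frac1{\lambda_j}\Big)=\frac{\lambda_{i-1}^2}{\lambda_{k-1}^2}.\tag{10}
$$
Thus $(\eta_k-\mu)D^2\le2k(k+1)\vartheta_k$.

*Second bound on $\eta_k$.* Fix $k$, and let $\tau=Dk^{-3/2}$ and $\bar\omega=\omega(\tau)$. If $\bar\omega=0$, then $f$ is affine and $\vartheta_k=0$. So we may assume $0<\bar\omega<\infty$.

For an integer $m\ge1$, a second difference with step $mu$ is a sum of $m^2$ second differences with step $u$. Therefore
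$$
\omega(t)\le\lceil t/\tau\rceil^2\bar\omega\le2\bar\omega(1+t^2/\tau^2).
$$
Let $d=g^i-p_f^{i-1}$. For every $u$,
$$
\omega(\|u\|)\ge c_i(y^{i-1}+u)+a_{i-1}(y^{i-1}-u)-2f(y^{i-1})=\langle d,u\rangle-\sigma_i .
$$
Taking $u=\tau^2d/(4\bar\omega)$ gives $\sigma_i\ge\tau^2\|d\|^2/(8\bar\omega)-2\bar\omega$.

Put $H=32\bar\omega/\tau^2$. For $i\ge2$ we have $i^2\le4(i-1)^2$, so $\rho_i(\eta)\le2(i-1)^2\bar\omega$ whenever $\eta\ge H$. It follows that
$$
\eta_i\le\max\{\eta_{i-1},H\}+2(i-1)^2\bar\omega/D^2 .
$$
For $i=1$, the inequality $c_0\le f$ at the point $2y^0-y^1$ gives
$$
\varepsilon_0\le(f-c_0)(y^1)\le\omega(D)\le4\bar\omega D^2/\tau^2,
$$
so $\eta_1\le\mu+3\varepsilon_0/D^2\le\mu+H$. By induction,
$$
(\eta_k-\mu)D^2\le HD^2+\tfrac23k^3\bar\omega\le33k^3\bar\omega .
$$
Substituting the two bounds in (9) completes the proof. ∎

We add four comments.

1. If $\nabla f$ is $\nu$-Hölder on $\mathbb R^n$ with constant $L_\nu$, then $\omega(t)\le\frac{2^\nu}{1+\nu}L_\nu t^{1+\nu}\le L_\nu t^{1+\nu}$. Hence
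$$
f(y^k)-f^*\le\frac{\mu\|x^0-x^*\|^2}{k(k+1)}+\frac{66\,L_\nu D^{1+\nu}}{k^{(1+3\nu)/2}}.
$$
This order is optimal in high dimension [13, 14]. For $\nu=1$ the whole bound is $O(k^{-2})$.

2. For every convex $f$, the error term is at most $132MD/\sqrt k$. To see this, replace $f$ by the supremum of $f_{\inf}$ and of all its linearizations at points of $S$. The run and the values on $S$ do not change, and the new function has $\omega(t)\le2Mt$.

3. The proof uses only that $\max\{c_k,a_{k-1}\}\le\check f_k\le f$ and that the $W_k$ are decreasing closed convex subsets of $S$ containing $x^*$. One may therefore keep just two cuts and take $W_k=S$. By (9), $2\eta_kD^2/(k(k+1))$ is a computable bound on the gap.

4. With a single cut, (5) and (7) are a form of the combination of averaging and optimistic steps found in [2, 8, 21]. The negative momentum term is related to the correction in the proximal optimized gradient method [20] and to Hessian damping [1]. Level constraints on an auxiliary sequence appear in [9], a balancing rule like Step 2 in [18], and rates in terms of a general curvature modulus in [15]. The new points here are the treatment of an arbitrary cutting-plane model and the minimum in (6).

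## 3. Fast doubly stabilized algorithm

We return to the unmodified scheme (1), with all cuts retained.

**Theorem 2.** *Let $n\ge2$ and $\epsilon>0$. For any $\mu_k>0$ and any $\beta_k$, the iterates of FDSA satisfy*
$$
\#\{k\ge1:\ f(y^k)-f^*>\epsilon\}\le C_{n,\kappa}\,(MD/\epsilon)^{(n-1)/2}.
$$
*In particular $f(y^k)\to f^*$, and $f^k_{\rm best}-f^*\le C'_{n,\kappa}MD\,k^{-2/(n-1)}$.*

**Proof.** Let $\delta_k=f(y^k)-f^*$. Then $\delta_k\le\|g^k\|D\le MD$, so we may assume $\epsilon<MD$. The level constraint gives
$$
\delta_k-\varepsilon_{k-1}\le(1-\kappa)(f_{\rm best}^{k-1}-f^*).
$$
If $\varepsilon_{k-1}<\kappa\delta_k/2$, it follows that $\delta_k\le(1-\kappa/2)(f_{\rm best}^{k-1}-f^*)$. At most $(2/\kappa)\ln(MD/\epsilon)$ indices with $\delta_k>\epsilon$ are of this kind.

We count the others by moving points along normals, as in Dudley's approximation of convex bodies [3]. Group them according to
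$$
\delta_k\in(h,2h],\qquad\|g^k\|\in(s/2,s],
$$
where $h\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ and $s\in\{M,M/2,M/4,\dots\}$. Split each group into $\lceil8/\kappa\rceil$ classes, in each of which the values $\delta_k$ differ by at most $\sigma=\kappa h/8$.

Let $i<j$ lie in one class. Then $f(y^j)-c_i(y^j)\ge\varepsilon_{j-1}\ge4\sigma$ and $c_j(y^i)\le f(y^i)$. Hence
$$
\langle g^i,y^i-y^j\rangle\ge3\sigma,\qquad\langle g^j,y^j-y^i\rangle\ge-\sigma .
$$
For $t,t'\in[D/s,2D/s]$ we deduce
$$
\|y^i+tg^i-y^j-t'g^j\|^2\ge4\langle y^i-y^j,tg^i-t'g^j\rangle\ge4\sigma D/s .
$$
So the segments $y^i+[D/s,2D/s]\,g^i$ are at mutual distance at least $2r$, where $r=\sqrt{\sigma D/s}$. Each has length at least $D/2$, and $r\le D$ because $h\le sD$.

The open cylinders of radius $r$ around these segments are disjoint and lie within distance $4D$ of $x^*$. Comparing volumes, the class has at most
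$$
C_n(D/r)^{n-1}=C_n\big(8sD/(\kappa h)\big)^{(n-1)/2}
$$
elements. Summing the geometric series in $h$ and $s$ proves the theorem. ∎

Only the level constraint was used, so Theorem 2 also covers the fast level algorithm of [17]. The next result shows that the momentum does not improve this exponent.

**Theorem 3.** *Let $n\ge4$ be even and $\gamma=2/(2n-3)$. Let $\{\tau_k\}_{k\ge1}$ be nonincreasing, with*
$$
\tau_1=1,\qquad k^\gamma\tau_k\ \text{nondecreasing},\qquad\sum_k\tau_k^{n-1}\le T .
$$
*There is a constant $C=C(n,T)$ with the following property. For every $\mu>0$ there are a convex $C\mu$-Lipschitz function $f\ge0$ on $\mathbb R^n$, a ball $S$ of radius $C$ with $f^*=0$, and a point $y^0\in S$ with $f(y^0)\ge\mu$, such that FDSA with $f_{\inf}=0$, $\beta_k=0$, any $\kappa$ and any $\mu_k\in(0,\mu]$ satisfies*
$$
t_{k-1}=1,\qquad f(y^k)-f^*=\varepsilon_{k-1}\ge\mu\tau_k^2/C,\qquad k\ge1 .
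$$
*The same conclusion holds for the plain model, with a function on $\mathbb R^{n+1}$ and the feasible set $S\times[0,1]$.*

The iterates will follow great circles that drift slowly across a sphere, avoiding the caps removed by earlier cuts. Circular trajectories were used in [5] to obtain cycles of the heavy-ball method. Here the algorithm remembers every cut, so the trajectory must also stay away from its own past.

**Proof.** By scaling $f$, we may take $\mu=1$.

*Step 1: a sequence on the sphere.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, keeping the real inner product. Put $q=n-3$ and
$$
\Sigma=\{z:\ \|z\|=1,\ z_1\in\mathbb R,\ z_1>\sqrt3/2\}.
$$
This manifold has dimension $q+1$. Let $\mathbb T=\mathbb R/\mathbb Z$. Embedding an annulus in a square $q$ times gives a smooth embedding $\Psi:[0,1]\times\mathbb T^q\to\Sigma$, which is bi-Lipschitz by compactness.

Choose $\zeta\in\mathbb R^q\setminus\{0\}$ and $\delta_0>0$ such that, for $s\in\mathbb R$ and $0<\delta\le\delta_0$,
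$$
\operatorname{dist}(s\zeta,\mathbb Z^q\setminus\{0\})\le\delta\quad\Longrightarrow\quad|s|\ge\delta_0\,\delta^{1-q}.\tag{11}
$$
For $q=1$, take $\zeta=1$. For $q\ge2$, take $\zeta=(1,\zeta')$ with $\zeta'$ badly approximable, meaning that
$$
\inf_{j\ge1}j^{1/(q-1)}\operatorname{dist}(j\zeta',\mathbb Z^{q-1})>0 .
$$
Such vectors exist [19, Chapter II], and (11) follows by rounding $s$ to the nearest integer. After rescaling $\zeta$ and decreasing $\delta_0$, the derivative of $\Psi$ in the direction $(0,\zeta)$ has norm at least $1$ everywhere.

Let $B\ge1$ be a constant depending only on $n$, to be fixed in Step 2. Put $\theta_k=(BT)^{-1/(n-1)}\tau_k\le1$ and
$$
\varphi_k=\sum_{j<k}\theta_j,\qquad s_k=\sum_{j<k}\theta_j^2,\qquad R_k=B\sum_{j<k}\theta_j^{n-1}\in[0,1],
$$
$$
z^k=\Psi(R_k,s_k\zeta),\qquad u^k=e^{\mathrm i\varphi_k}z^k,\qquad b^k=\Psi'(R_k,s_k\zeta)(0,\zeta).
$$
Then $\|b^k\|\ge1$ and $\langle b^k,z^k\rangle=0$. The first coordinates of $z^k$ and $b^k$ are real, and the rest of $z^k$ has norm below $1/2$. Hence
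$$
|\langle\mathrm iz^k,b^k\rangle|\le\|b^k\|/2.\tag{12}
$$

Write $\theta=\theta_k$. Asymptotic notation refers to $k\to\infty$, uniformly over the admissible sequences for given $n$ and $T$. We have $k^{-\gamma}\le\tau_k\le(T/k)^{1/(n-1)}$ and $\gamma(n-2)<1$. Thus
$$
\theta\to0,\qquad k\theta^{n-2}\to\infty,\qquad1/k=o(\theta^2).
$$
Also, $\theta_j\ge\theta/2$ for $j\le2k$, and $\theta_j=\theta(1+O(|j-k|/k))$ for $k/2\le j\le2k$.

In particular, if $|s_j-s_k|=O(\theta)$, then $|j-k|=O(1/\theta)=o(k)$. In that case, with $\psi=\varphi_j-\varphi_k$, Taylor's formula gives
$$
\psi=(j-k)\theta(1+o(1)),\qquad z^j-z^k=\psi\theta\,(b^k+o(1)).\tag{13}
$$
It also gives $z^{k+1}-2z^k+z^{k-1}=O(\theta^4+\theta^2/k)=o(\theta^3)$.

Define
$$
v^k=\theta^{-2}\big[u^k+\alpha_{k-1}(u^k-u^{k-1})-u^{k+1}\big].
$$
Since $1-\alpha_{k-1}=O(1/k)$ and $\theta_{k-1}-\theta=O(\theta/k)$,
$$
\begin{aligned}
\theta^2e^{-\mathrm i\varphi_k}v^k&=2z^k-e^{-\mathrm i\theta}z^{k-1}-e^{\mathrm i\theta}z^{k+1}+o(\theta^3)\\
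&=(2-2\cos\theta)z^k-\mathrm i\sin\theta\,(z^{k+1}-z^{k-1})+o(\theta^3).
\end{aligned}
$$
By (13), this means
$$
v^k=u^k-2\mathrm i\theta e^{\mathrm i\varphi_k}b^k+o(\theta).\tag{14}
$$

*Step 2: separation.* Let $Q_{kj}=\langle v^k,u^k-u^j\rangle$. We claim that for all large $k$ and all $j\ge1$,
$$
0.4\,\theta^2\le Q_{k,k\pm1}\le0.6\,\theta^2,\qquad Q_{kj}\ge\theta^2\quad\text{if }|j-k|\ge2.\tag{15}
$$
Put $r=\|u^j-u^k\|$, so that $\langle u^k,u^k-u^j\rangle=r^2/2$. If $r\ge5\|b^k\|\theta$, then $|j-k|\ge2$ by (13), and (14) gives
$$
Q_{kj}\ge r\big[r/2-(2\|b^k\|+o(1))\theta\big]\ge\theta^2 .
$$

Suppose now that $r<5\|b^k\|\theta$. The phase $e^{\mathrm i\varphi_j}=u_1^j/|u_1^j|$ and the point $z^j$ are Lipschitz functions of $u^j$. Hence there is $C_1$, depending only on $\Psi$ and $\zeta$, such that
$$
\max\big\{\operatorname{dist}(\psi,2\pi\mathbb Z),\ |R_j-R_k|,\ \operatorname{dist}((s_j-s_k)\zeta,\mathbb Z^q)\big\}\le C_1\theta .
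$$
We must have $j\le2k$, since otherwise $R_j-R_k\ge k(\theta/2)^{n-1}>C_1\theta$ for large $k$. Therefore
$$
C_1\theta\ge|R_j-R_k|\ge B(\theta/2)^q|s_j-s_k|.
$$
Fix $B>(2C_1)^q/\delta_0$. Then $|s_j-s_k|<\delta_0(C_1\theta)^{1-q}$. By (11), the lattice point near $(s_j-s_k)\zeta$ is the origin. So $|s_j-s_k|=O(\theta)$, and (13) applies.

Write $\psi=2\pi\ell+\psi'$, with $\ell$ a bounded integer and $\psi'=O(\theta)$. Then
$$
e^{-\mathrm i\varphi_k}(u^j-u^k)=\mathrm i\psi'z^k+2\pi\ell\theta\,b^k+o(\theta).
$$
If $\ell\ne0$, (12) gives $r\ge(\sqrt3\,\pi-o(1))\|b^k\|\theta$, which is impossible because $\sqrt3\,\pi>5$. Thus $\ell=0$. Using (14) and $\langle b^k,z^k\rangle=0$, we obtain
$$
Q_{kj}=\tfrac12\psi^2+o(\theta^2)=\tfrac12(j-k)^2\theta^2+o(\theta^2).
$$
This proves (15).

*Step 3: the function.* Choose $K=K(n,T)$ so large that, for $k\ge K$, (15) holds and
$$
\|v^k\|\le2,\qquad\langle v^k,u^{k+1}\rangle>0,\qquad(k-2)\|u^k-u^{k+1}\|\ge2 .
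$$
For $k\ge K$, put $y^k=u^k$ and $c_k(x)=\langle v^k,x-y^{k+1}\rangle$. Then $c_k(0)<0$. For $j,k\ge K$ we have $c_k(y^j)=Q_{k,k+1}-Q_{kj}$, so
$$
c_k(y^k)\ge0.4\,\theta_k^2,\qquad c_{k+1}(y^k)\le0.2\,\theta_k^2,\qquad c_k(y^j)\le0\quad(j\ne k-1,k).\tag{16}
$$

The earlier iterates reach the sphere along a line. Let $e=y^K-y^{K+1}$ and define
$$
y^{k-1}=y^k+\frac{y^k-y^{k+1}}{\alpha_{k-1}}\quad(k=K,\dots,2),\qquad y^0=y^1+e .
$$
Since $0<\alpha_{k-1}<1$ for $k\ge2$, we have $y^k-y^{k+1}=d_ke$ with $d_k\ge1$ for $k\le K$. With constants $m_k\ge d_k$ to be chosen, put
$$
c_k(x)=\begin{cases}m_k\langle e,x-y^{k+1}\rangle,&k=0,1,\\ m_k\langle v^K,x-y^{k+1}\rangle,&2\le k<K.\end{cases}
$$
Each of these cuts is positive at $y^k$, and nonpositive at $0$ and at every $y^j$ with $j>k$. For $2\le k<K$, this follows from $\langle v^K,e\rangle>0$ and the same properties of $c_K$. For $k=0,1$, it is clear at the points of the line, and it holds on the unit ball because
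$$
\langle e,y^2\rangle\ge(K-2)\|e\|^2-\|e\|\ge\|e\| .
$$
Choose $m_{K-1},\dots,m_0$ in turn so that $c_k(y^k)\ge1+\max\{0,\sup_{j>k}c_j(y^k)\}$. Since $\tau_K\ge K^{-\gamma}$, all points and slopes can be bounded in terms of $n$ and $T$.

Let
$$
f=\max\{0,\ \sup_kc_k\},
$$
and let $S$ be a ball centered at $0$ that contains every $y^k$. Then $f^*=f(0)=0$. By (16) and the choice of the $m_k$, the piece $c_k$ exceeds all the others at $y^k$ by a positive margin. The slopes are bounded, so $f=c_k$ near $y^k$. Any oracle therefore returns the cut $c_k$ at $y^k$.

*Step 4: the run.* Suppose that FDSA has generated $y^0,\dots,y^k$. The model vanishes at $y^{k+1}$, where the pieces $0$ and $c_k$ are both active. Since $\alpha_0=0$, the construction gives $x^k-y^{k+1}=\xi_k\nabla c_k$, with
$$
\xi_k=d_k/m_k\quad(k=0,1),\qquad\xi_k=0\quad(2\le k\le K),\qquad\xi_k=\theta_k^2\quad(k>K).
$$
As $\mu_k\xi_k\in[0,1]$, we have $\mu_k(x^k-y^{k+1})\in\partial\check f_k(y^{k+1})$. So $y^{k+1}$ is the unconstrained minimizer of the objective in (1).

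The level constraint is slack there, because $l_k=(1-\kappa)f_{\rm best}^k>0$. Hence $y^{k+1}$ is the next iterate, $t_k=1$, and $\varepsilon_k=f(y^{k+1})\ge0.4\,\theta_{k+1}^2$.

For the plain model, use the function $\max\{f(x),m\xi\}$ of $(x,\xi)\in S\times[0,1]$, with $m=f(y^1)+1$, and start at $(y^1,1)$. The first cut is $m\xi$, and the first step leads to $(y^1,0)$. Since $\alpha_0=0$, this point is also the next center. From then on the cut $m\xi$ plays the role of the constant piece, and the iterates are $(y^k,0)$. ∎

Theorem 3 has the following consequences.

1. **The exponent in Theorem 2 is exact for even $n\ge4$.** Given $N$, take
$$
\tau_k=\max\big\{k^{-\gamma},\ N^{-1/(n-1)}\min\{1,(N/k)^\gamma\}\big\}.
$$
This sequence is admissible with $T=4n$. Hence, over problems in which a finite $f_{\inf}$ is allowed, the worst case of $f_{\rm best}^N-f^*$ has order $MD\,N^{-2/(n-1)}$, up to constants depending on $n$ and $\kappa$. For $n\ge6$ this is polynomially slower than the dimension-free rate $N^{-1/2}$ of Algorithm 1.

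2. **The error term in (2) can diverge.** Take $\tau_k=k^{-\gamma}$ and $\mu_k=\mu$. Since $t_k=1$, the hypotheses of (2) hold. By (10), the weights in $\vartheta_k$ sum to at least $k/3$, so
$$
\vartheta_k\ge\frac{\mu}{3C}\,k^{1-4/(2n-3)}\to\infty .
$$
This happens for a fixed function on $\mathbb R^4$, and on $\mathbb R^5$ with the plain model. Lemma 1 of [17], which asserts that $\vartheta_k$ is bounded, is therefore false. Its proof infers from $\varepsilon_k\to0$ that eventually $\varepsilon_k\le\vartheta_k/\lambda_k$, which does not follow. The estimate (2) itself is unaffected.

3. The level constraint is never active in the example. The lower bounds thus also apply to the fast proximal cutting plane algorithm of [17] with $\beta_k=0$, which is the case $l_k=+\infty$.

## 4. Concluding remarks

With one oracle call and one quadratic subproblem per step, Algorithm 1 retains the estimate (2) up to constants and drives its error term to zero at the optimal order. The original algorithm also converges, but with an exponent that deteriorates with the dimension.

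Some cases remain open. For the plain model, the worst-case number of FDSA steps to reach accuracy $\epsilon$ is $O(\epsilon^{-(n-1)/2})$. Our lower bound has exponent $(n-2)/2$ for odd $n\ge5$, and $(n-3)/2$ for even $n\ge6$. We have proved no upper bound for $l_k=+\infty$ and no lower bound for Güler's coefficient. The accelerated rates of Algorithm 1 assume smoothness on all of $\mathbb R^n$, and the algorithm has not been tested numerically.
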